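\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\SQ}{\mathrm{SQ}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Computational Value of Delay:\\Learning Halfspaces from Censored Labels}
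\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning halfspaces in $\R^d$ under arbitrary input
distributions when labels arrive late, are lost after a window $W$,
and have delays that depend on the features in an unknown way. Which
error can be reached in polynomial time? We answer for every delay
model through one function. The \emph{masking curve} $\Delta(\alpha)$
measures how visible an $\alpha$-minority of one class is inside a
population of the other. Error $\eps$ is reachable in time
$\poly(d/\Delta(\eps))$. The best error reachable by statistical
queries at polynomial cost is exactly $\min\{\alpha^\star,1/2\}$,
where $\alpha^\star$ is the last zero of $\Delta$. For finite records,
a lattice assumption rules out improving this by more than a factor of
two with any polynomial-time algorithm. For conversions with
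exponential delays of unknown rates at least $\lambda$, logged in $M$
time bins, $\alpha^\star=T_M(e^{\lambda W/2M})^{-2}$, where $T_M$ is
the Chebyshev polynomial. The threshold is thus $e^{-\lambda W}$ for
the censoring indicator and zero for exact timestamps, although
timestamps save at most a logarithmic factor in samples. We also show
that label-dependent delay creates a computational barrier, and that
labelers who differ only in speed are worth mixing at a matched
budget.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A click may turn into a purchase weeks later, and a payment may be
disputed months after it clears. A classifier that has to be trained
today sees only the labels that arrived within some window $W$. The
loss is uneven. Some customers are fast, others are slow, and the
learner does not know which are which. Applied work uses the arrival
times of the visible labels to correct for this~\cite{chapelle}.

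Gaikwad~\cite{gaikwad} recently set out to measure the worth of delay
information in samples. On the instances where the bounds of that
paper match, it is worth a factor of at most $2.5$. The learner there
receives the label posterior from an oracle and solves an empirical
risk minimization (ERM) problem. In the conversion model studied
below, the statistical worth of arrival times is also small
(Proposition~\ref{prop:samples}). We therefore ask about computation:
\emph{which error can a polynomial-time learner reach from delayed and
censored labels, and how far do arrival times lower it?}

We answer this for halfspaces, with no oracle and no assumption on the
inputs. As an example, suppose that delays are exponential and that
the window equals the mean delay of the slowest customers. An
efficient statistical query learner that knows only who has converted
cannot guarantee an error below $36.7\%$. If the same conversions
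carry a four-bit timestamp, error $0.13\%$ is reachable in polynomial
time.

\textbf{Contributions.}
\begin{enumerate}[itemsep=1pt,topsep=2pt,leftmargin=*]
\item \textbf{The masking curve.} One function $\Delta$ of the delay
model (Definition~\ref{def:mask}) controls both resources.
Polynomially many samples suffice if $\Delta(1)>0$. The computational
cost of error $\eps$ is governed by $\Delta(\eps)$.
\item \textbf{An exact threshold for every delay model.} A statistical
query (SQ) lower bound (Theorem~\ref{thm:lb}) and an algorithm
(Theorem~\ref{thm:ub}) meet at the last zero of $\Delta$. For finite
records, a lattice assumption extends the lower bound to all
algorithms, up to a factor of two (Theorem~\ref{thm:clwe}).
\item \textbf{Quantization.} For exponential delays we find the
threshold in closed form for every number of bins
(Theorem~\ref{thm:bins}). With exact timestamps the cost is
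$\poly(d)\exp(\Theta(\ln^2(1/\eps)/\lambda W))$ in the ranges given in
Theorems~\ref{thm:stamps} and~\ref{thm:phase}.
\item \textbf{Structural consequences.} In the two-sided model
of~\cite{gaikwad}, letting the delay depend on a noisy label turns an
easy problem into a hard one (Theorem~\ref{thm:two}). Sending part of
a fixed budget to \emph{slower} labelers strictly lowers the threshold
(Theorem~\ref{thm:div}).
\end{enumerate}

All proofs are given in full. Besides textbook facts, they use one
published algorithm, stated as Lemma~\ref{lem:forster}.

\subsection{Related Work}
\label{sec:related}

\textbf{Delayed and one-sided labels.}
Exponential conversion delays with a feature-dependent rate are due to
Chapelle~\cite{chapelle}, who gives the rate a parametric form. We let
it be an arbitrary function. Without timestamps this is
positive-unlabeled learning with an unknown
propensity~\cite{bekker}; see~\cite{simon} for sample bounds under
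one-sided noise. Efficient learning is well understood when the label
channel does not depend on the input~\cite{kearns,bfkv,coarse}. The
condition $\alpha^\star=0$ resembles the mutual irreducibility
of~\cite{scott}, but it concerns two sets of laws and governs running
time.

\textbf{Halfspaces with Massart noise.}
The closest results treat one observation model, in which each label
is flipped with an unknown probability at most $\eta$. Error
$\eta+\eps$ against the noisy labels is reachable in polynomial
time~\cite{dgt,ckmy,dkt,dtk}. It is optimal for SQ
learners~\cite{dk,nt}, and optimal up to a constant under a lattice
assumption~\cite{dkmr}. Recent work treats drift~\cite{ma} and
Gaussian inputs~\cite{mazumdar}. We determine the threshold for all
observation models, and we borrow several tools from this line. Our
algorithm uses the modified perceptron of~\cite{bfkv}, the
inverse-margin weights of~\cite{ckmy}, and the Forster decomposition
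of~\cite{dkt,dtk}. Our hard instances hide a
direction~\cite{dks} and lift a union of intervals to a
halfspace~\cite{dk,nt}. Moment matching by duality appears
in~\cite{dkktz}, and the random dilation in Theorem~\ref{thm:clwe}
follows~\cite{nt,dkmr}. What is new is the convex problem whose two
sides supply the hard instance and the update rule, and its solution
for delays.

\textbf{Extrapolating mixtures.}
Chebyshev weights and their dual mixtures are standard in estimating
the unseen~\cite{wuyang,pw}. Brown and Grabovsky~\cite{bg} determine
how well a mixture of exponentials can be continued beyond an
interval. Section~\ref{sec:quant} solves extremal problems of this
kind. Here their values set the running time of a problem whose sample
complexity stays nearly linear.

\section{Setup and the Masking Curve}
\label{sec:setup}

\textbf{Data and observation model.}
An input $X$ is drawn from an arbitrary law $\mu$ on $\R^d$. Its class
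is $h^\star(X)=\sgn\ip{w^\star}{X}$, and we assume
$\ip{w^\star}{X}\ne0$ almost surely. Affine halfspaces are covered by
adding a constant coordinate. The learner sees i.i.d.\ pairs $(X,Z)$,
where the \emph{record} $Z\in\cZ$ holds whatever was logged before the
window closed. The error of a classifier $h$, which need not be a
halfspace, is $\mu(h\ne h^\star)$.

A \emph{delay model} is a pair $(\cF_+,\cF_-)$ of nonempty convex sets
of laws on $\cZ$, dominated by one $\sigma$-finite measure. The
learner is promised only that
\[
\mathrm{Law}(Z\mid X=x)\in\cF_{h^\star(x)}\quad\text{for every }x.
\]

\textbf{The conversion model.}
Negatives are never reported, so $\cF_-=\{\delta_\bot\}$, where $\bot$
means censored. A positive is reported after a delay $D$ whose law is
any mixture of exponentials with rates in $[\lambda,\infty]$. If $D>W$
the record is $\bot$. Otherwise it is $D$ (\emph{timestamps}), or the
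index of $D$ among $M$ equal bins of $[0,W]$. The case $M=1$ is the
censoring indicator. We write $\Lambda=\lambda W$, and
$q=1-e^{-\Lambda}$ for the least coverage.

\textbf{Cost.}
An SQ learner~\cite{kearns} of cost $N$ submits at most $N$ functions
$f:\R^d\times\cZ\to[0,1]$ and receives each $\E f(X,Z)$ up to an
adversarial error $1/N$. It may also draw unlabeled inputs for free.
Let $\SQ(d,\eps)$ be the least cost at which error $\eps$ is reached
with probability $2/3$ on every instance.

\begin{definition}[Masking curve]
\label{def:mask}
For $y\in\{+,-\}$ and $\alpha\in[0,1]$ let
\[
\Delta_y(\alpha)=\inf\TV\bigl(Q,\,(1-\alpha)P+\alpha P'\bigr),
\]
over $P,Q\in\cF_y$ and $P'\in\cF_{-y}$. The masking curve is
$\Delta=\min\{\Delta_+,\Delta_-\}$. The masking threshold is
$\alpha^\star=\max\{\alpha:\Delta(\alpha)=0\}$.
\end{definition}

Each $\Delta_y$ is convex and $1$-Lipschitz and vanishes at $0$. Hence
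$\Delta$ is nondecreasing, $\Delta(\alpha)\le\alpha$, and the maximum
exists. In words, $\alpha^\star$ is the largest share of the other
class that can be hidden in a population whose records look pure.

\begin{proposition}[Limiting cases]
\label{prop:limits}
(i) If $\cF_\pm=\{P_\pm\}$, then
$\Delta(\alpha)=\alpha\,\TV(P_+,P_-)$.
(ii) If negatives are never reported and positives may have any delay
law with $\Prob(D\le W)\ge q>0$, then $\alpha^\star=1-q$, with or
without timestamps.
(iii) Massart noise at level $\eta<1/2$ has
$\alpha^\star=\eta/(1-\eta)$.
\end{proposition}

\begin{proof}
Case (i) is immediate. In case (ii), a mixture with a share $\alpha$
of negatives has coverage up to $1-\alpha$, and $\cF_+$ requires
coverage $q$. In case (iii), the mixture shows the label $y$ with
probability up to $1-\alpha+\alpha\eta$, and $\cF_y$ requires
$1-\eta$.
\end{proof}

Case (ii) shows that timestamps need some assumption on the shape of
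the delay to be of use. The next result shows that $\alpha^\star$ is
no obstacle to a learner with unlimited time.

\begin{proposition}[Samples]
\label{prop:samples}
In every delay model, $O(d/(\eps\Delta(1))^2)$ samples suffice for
error $\eps$. In the conversion model,
$O(\frac{d}{q\eps}\log\frac1{q\eps})$ samples suffice with the
indicator alone. For $d\ge2$ and small $\eps$,
$\Omega(\frac d{q\eps})$ samples are needed even with timestamps.
\end{proposition}

\begin{proof}
Separating $\cF_+$ from $\cF_-$ gives $f:\cZ\to[-1,1]$ with
$y\,\E_Pf\ge\Delta(1)/2$ for $P\in\cF_y$. Then
$\E[(h^\star-h)(X)f(Z)]\ge\Delta(1)\mu(h\ne h^\star)$, and uniform
convergence gives the first claim.

For conversions, choose among the halfspaces that contain all reported
points one that contains the fewest sample points. By the relative VC
bounds~\cite{ab}, the true and empirical frequencies of each event
used next are each at most twice the other plus $q\eps/10$. No
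reported point is a false negative, so false negatives have mass at
most $\eps/10$. By minimality the sample has no more false positives
than false negatives, so false positives have mass at most $0.7\eps$.
Finally, when all rates equal $\lambda$, the record can be simulated
from a label that is revealed with probability $q$. The classical
$\Omega(d/\eps)$ bound~\cite{ab} then applies to the revealed labels.
\end{proof}

\section{Main Results}
\label{sec:results}

Section~\ref{sec:bounds} proves the two bounds that meet at
$\alpha^\star$, and Section~\ref{sec:clwe} goes beyond statistical
queries. Section~\ref{sec:quant} computes the masking curve of the
conversion model. Section~\ref{sec:phenomena} treats two-sided
censoring and several labelers, and ends with a phase diagram.

\subsection{Matching Bounds for Every Delay Model}
\label{sec:bounds}

\begin{theorem}[SQ lower bound]
\label{thm:lb}
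The following hold for every delay model and every $\alpha\le1/2$,
with constants that do not depend on either.

(i) For each $\gamma\in(0,1)$ there is $c>0$ such that, if $d\ge1/c$,
$\alpha\ge d^{-c}$ and $\eps=(1-\gamma)\alpha$, then
\[
\SQ(d,\eps)\ge\min\Bigl\{\frac1{2\Delta(\alpha)},\;
\exp\frac{c\ln^2d}{\ln(\alpha^{-1}\ln d)}\Bigr\}.
\]

(ii) There is an absolute $c\in(0,1)$ such that, if $d\ge1/c$ and
$d^{-c}\le\eps\le c\alpha$, then
\[
\SQ(d,\eps)\ge\min\Bigl\{\frac1{2\Delta(\alpha)},\;
d^{\,c(\alpha/\eps)^2}\Bigr\}.
\]
\end{theorem}

The minority class will occupy thin slabs along a hidden direction.
The delays of the majority are then adjusted so that no low-degree
polynomial detects the slabs. Let $\varphi$ be the standard normal
density. We need a special case of Freud's inequality~\cite{freud},
and include a proof.

\begin{lemma}
\label{lem:freud}
There is an absolute $C_0$ such that, if $F=p\varphi$ for a polynomial
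$p$ of degree at most $k$, where $k\ge1$, then
$\int_{-\sqrt k}^{\sqrt k}|F'|\le C_0\sqrt k\,\|F\|_1$.
\end{lemma}

\begin{proof}
Let $\|F\|_1=1$. The Fourier transform is
$\hat F(\omega)=\tilde p(\omega)e^{-\omega^2/2}$ with
$\deg\tilde p\le k$. Since $|\hat F|\le1$, we have
$|\tilde p|\le e^{k/2}$ on $[-\sqrt k,\sqrt k]$. At
$|\omega|=s\sqrt k$ with $s\ge4$, Chebyshev's growth bound gives
$|\hat F(\omega)|\le(2\sqrt e\,s\,e^{-s^2/2})^k\le e^{-ks}$. Fix a
Schwartz function $\kappa$ with $0\le\hat\kappa\le1$ and
$\hat\kappa=1$ on $[-4,4]$, and put
$\kappa_k(t)=\sqrt k\,\kappa(\sqrt k\,t)$. Then
$\|(F*\kappa_k)'\|_1\le\sqrt k\,\|\kappa'\|_1$. Fourier inversion
gives
$\|(F-F*\kappa_k)'\|_\infty\le\frac k\pi\int_4^\infty se^{-ks}ds\le1$.
\end{proof}

\begin{lemma}[Masked slabs]
\label{lem:slabs}
Let $c_0=1/(4C_0)$, $0<\beta<\alpha\le1/2$ and $k\ge1$. Split an
interval $J\subseteq[-\sqrt k,\sqrt k]$ into $r$ cells of length
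$\tau\le c_0(1-\beta/\alpha)/\sqrt k$. Let $S$ consist of the leftmost
$\beta$-fraction of each cell. There are a function $G$ and a constant
$\bar G\in[0,1]$ such that $G=1$ on $S$, $0\le G\le\alpha$ off $S$,
and $\int(G-\bar G)p\varphi=0$ whenever $\deg p\le k$. Moreover,
$|\int_S\varphi-\beta\int_J\varphi|\le\beta\tau$.
\end{lemma}

\begin{proof}
Put $\psi_0=\one_S-\beta\one_J$ and $\zeta=(\alpha-\beta)/2$. The
function $\psi_0$ integrates to zero on each cell, so its primitive
vanishes off $J$ and is at most $\beta\tau$ in absolute value. Thus
$|\int\psi_0F|\le\beta\tau\int_J|F'|$ for absolutely continuous $F$.
Taking $F=\varphi$ gives the last claim.

Now let $F=p\varphi$ with $\deg p\le k$. By Lemma~\ref{lem:freud},
both $\int\psi_0F$ and $\int\psi_0|F|$ are at most
$\frac\zeta2\|F\|_1$ in absolute value. The second bound gives
$\int_S|F|\le(\beta+\frac\zeta2)\|F\|_1\le\frac12\|F\|_1$. The first
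then gives $|\int\psi_0F|\le\zeta\int_{S^c}|F|$. By Hahn--Banach there
is a function $\chi$, zero on $S$, with $|\chi|\le\zeta$ and
$\int\chi F=\int\psi_0F$ for all these $F$. Set
\[
\bar G=\zeta+(1-\zeta)\beta,\qquad G=\bar G+(1-\zeta)(\psi_0-\chi).
\]
Then $G=1$ on $S$, $G\in[0,2\zeta]$ on $J\setminus S$, and
$G\in[0,\beta+2\zeta]$ off $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Consider a learner of cost $N<1/(2\Delta(\alpha))$. Choose $y$,
$P,Q\in\cF_y$ and $P'\in\cF_{-y}$ with
$\TV(Q,(1-\alpha)P+\alpha P')<1/(2N)$. Take $S,G,\bar G$ from
Lemma~\ref{lem:slabs} and an integer $m$ with $(m+1)^{2r}\le d$. The
parameters are fixed at the end, and will give
$p_S:=\int_S\varphi\le1/2$.

\emph{Instances.} Let $\xi\sim\mathcal N(0,I_m)$. Let $X$ list the
monomials in $\xi$ of degree at most $2r$, padded with zeros. For a
unit vector $v$ put $t=\ip v\xi$. Assign class $-y$ if $t\in S$ and
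class $y$ otherwise. This is the sign of a polynomial of degree $2r$
in $t$, hence a halfspace in $X$. Draw $Z$ from $P'$ if $t\in S$, and
otherwise from
\[
(1-G(t)/\alpha)P+(G(t)/\alpha)Q\in\cF_y.
\]
The instance is valid, and its input law does not depend on $v$. For
every $t$, the law of $Z$ is within total variation $1/(2N)$ of
$(1-G(t))P+G(t)P'$. Under the \emph{null} law, $Z$ is independent of
$X$ with law $(1-\bar G)P+\bar GP'$. So each query $f$ satisfies
\begin{equation}
|\E_vf-\E_{\rm null}f|\le\tfrac1{2N}
+\bigl|\E[\bar f(\xi)(G(t)-\bar G)]\bigr|,
\label{eq:query}
\end{equation}
where $\bar f(\xi)=\int f(X,z)\,(P'-P)(dz)\in[-1,1]$.

\emph{Counting directions.} By Hoeffding's inequality for random sign
vectors, there is a set $\cV$ of $\lfloor e^{\sqrt m/4}\rfloor$ unit
vectors with pairwise inner products at most $m^{-1/4}$ in absolute
value. Let $|\psi|\le1$ be orthogonal under $\varphi$ to the
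polynomials of degree below $j$, and write $\psi_v=\psi(\ip v\xi)$.
The Hermite expansion gives $|\E\psi_u\psi_v|\le m^{-j/4}$ for
distinct $u,v\in\cV$. Suppose that $|g|\le1$ and that
$|\E g\psi_v|>\sigma$ for $\ell$ members of $\cV$. Summing with signs
and applying Cauchy--Schwarz gives
$\ell^2\sigma^2\le\ell+\ell^2m^{-j/4}$. Therefore
\begin{equation}
\ell\le2/\sigma^2\quad\text{if }\sigma^2\ge2m^{-j/4}.
\label{eq:count}
\end{equation}

\emph{The adversary.} Suppose that
\begin{equation}
8N^2\le m^{k/4},\qquad 8N^3+m^{1/4}\le|\cV|/2.
\label{eq:cond}
\end{equation}
The oracle gives the null answer whenever that answer is admissible.
Fix the learner's randomness and unlabeled draws, and follow its run
on null answers. By \eqref{eq:query} and \eqref{eq:count} with
$\sigma=1/(2N)$, these answers are admissible for all but $8N^3$
directions. Let $g(\xi)$ indicate that the output of this run predicts
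$-y$. With $\psi=\one_S-p_S$, its error on instance $v$ is
\[
p_S+(1-2p_S)\E g-2\,\E g\psi_v.
\]
By \eqref{eq:count} with $j=1$ and $\sigma=2m^{-1/8}$, this is at
least $p_S-4m^{-1/8}$ for all but $m^{1/4}$ directions. Averaging over
$\cV$, some instance forces this error with probability at least
$1/2$.

\emph{Parameters for (i).} Take $\beta=(1-\gamma/2)\alpha$ and
$J=[-R,R]$ with $\int_J\varphi=1-\gamma/8$. Put
$m=\lceil(\alpha^{-1}\ln d)^8\rceil$,
$r=\lfloor\ln d/(2\ln(m+1))\rfloor$, $\tau=2R/r$ and
$k=\lfloor(c_0\gamma/2\tau)^2\rfloor$. For small $c$, the number $r$
is so large that $\tau\le\gamma/8$ and $k\ge R^2$. Then
$(1-3\gamma/4)\alpha\le p_S\le\alpha$, while
$4m^{-1/8}\le4\alpha/\ln d<\gamma\alpha/4$. The error therefore
exceeds $\eps$. Also $k\ln m=\Omega_\gamma(\ln^2d/\ln m)$ and
$\sqrt m\ge\ln^4d$, so \eqref{eq:cond} holds for $N$ below the stated
bound.

\emph{Parameters for (ii).} Take $r=1$, $\beta=\alpha/2$,
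$\tau=20\eps/\alpha$, $J=[0,\tau]$, $k=\lfloor(c_0/2\tau)^2\rfloor$
and $m=\lfloor\sqrt d\rfloor-1$. For small $c$ we have
$\frac12\ge p_S\ge\beta\tau\varphi(1)>2\eps$ and $4m^{-1/8}\le\eps$.
Condition \eqref{eq:cond} holds for $N\le d^{c(\alpha/\eps)^2}$,
because $k=\Omega((\alpha/\eps)^2)$ and $(\alpha/\eps)^2\le d^{2c}$.
\end{proof}

We turn to the algorithm. It uses the delay model only through two
fixed functions of the record, which come from the dual of
Definition~\ref{def:mask}.

\begin{lemma}[Scores]
\label{lem:scores}
Let $0<\Delta_0\le\Delta(\eps)$. There are functions $s_+,s_-$ on
$\cZ$ with $|s_y|\le1/\Delta_0$ such that, for all $P\in\cF_y$ and
$P'\in\cF_{-y}$,
\[
0\le\E_Ps_y\le\eps-\Delta_0,\qquad\E_{P'}s_y\le\eps-\Delta_0-1.
\]
\end{lemma}

\begin{proof}
Separation in $L^1$ gives a test $f:\cZ\to[0,1]$ whose means on
$\cF_y$ exceed its means on $(1-\eps)\cF_y+\eps\cF_{-y}$ by at least
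$\Delta_0$. Let $l$ and $l+a$ be the infimum and supremum of $\E_Pf$
over $\cF_y$. Then
\[
(1-\eps)a+\eps(\E_{P'}f-l)\le-\Delta_0.
\]
Since $\E_{P'}f-l\ge a-1$, this implies $a+\Delta_0\le\eps$. Put
$s_y=\eps(f-l)/(a+\Delta_0)$ and
$a'=\eps a/(a+\Delta_0)\le\eps-\Delta_0$. The means of $s_y$ lie in
$[0,a']$ on $\cF_y$, and are at most $a'-1$ on $\cF_{-y}$.
\end{proof}

Thus $s_y$ audits the prediction $y$. Its mean is nonnegative and
small when the prediction is right, and near or below $-1$ when it is
wrong.

\begin{lemma}[Forster decomposition~\cite{dkt,dtk}]
\label{lem:forster}
Given $n$ nonzero points of $\R^d$, a randomized polynomial-time
algorithm finds, with high probability, a subspace $V$ containing at
least $n/d$ of them and an invertible linear map
$A:V\to\R^{\dim V}$ with the following property. Over the points in
$V$, the unit vectors $\tilde x=Ax/\|Ax\|$ have a second-moment matrix
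whose eigenvalues are at least $1/(2\dim V)$.
\end{lemma}

\begin{theorem}[Efficient upper bound]
\label{thm:ub}
Let $0<\Delta_0\le\Delta(\eps)$. A learner that can evaluate $s_+$ and
$s_-$ reaches error $\eps$ with probability $1-\delta$, using
$\poly(d/\Delta_0,\log(1/\delta))$ samples and time. Moreover,
$\SQ(d,\eps)\le\poly(d/\Delta(\eps))$. The polynomials do not depend
on the delay model.
\end{theorem}

\begin{proof}
The learner classifies the input space one region at a time. Let $U$
be the part not yet classified. Estimate $\mu(U)$ to within
$\Delta_0/8$, and stop if the estimate is at most $3\Delta_0/8$. Then
$\mu(U)\le\Delta_0/2$ on stopping, and $\mu(U)\ge\Delta_0/4$
otherwise.

\emph{Candidate regions.} Apply Lemma~\ref{lem:forster} to fresh
unlabeled points from $U$. For nonzero $w\in\R^{\dim V}$ let
$\bar w=w/\|w\|$, $h_w(x)=\sgn\ip w{\tilde x}$, and
\[
R_w=\{x\in U\cap V:|\ip{\bar w}{\tilde x}|\ge1/(2\sqrt d)\}.
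\]
By the second-moment bound, every $R_w$ contains at least a $1/(4d)$
fraction of the sample points in $V$, hence a $1/(4d^2)$ fraction of
the sample. Within $U$, each $R_w$ is cut out by two quadratic
inequalities. As $V,A,w$ vary, these sets form a class of VC dimension
$O(d^2)$. A polynomial sample therefore ensures
\[
\mu(R_w)\ge\rho:=\Delta_0/(32d^2)\quad\text{for all }w\ne0.
\]
On $V$ we have $h^\star(x)=\sgn\ip{w^\circ}{\tilde x}$ for some unit
vector $w^\circ$.

\emph{Certificate or progress.} Define
\[
g_w=\E\Bigl[\one_{R_w}(X)\,s_{h_w(X)}(Z)\,
\frac{\tilde X}{\ip{\bar w}{\tilde X}}\Bigr].
\]
Given $X$, the score has nonnegative mean if $h_w(X)=h^\star(X)$, and
negative mean otherwise. The ratio
$\ip{w^\circ}{\tilde X}/\ip{\bar w}{\tilde X}$ is positive in the
first case and negative in the second. Together with
Lemma~\ref{lem:scores}, this gives
\begin{align}
\ip{w^\circ}{g_w}&\ge0,\label{eq:safe}\\
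\ip{\bar w}{g_w}&\le(\eps-\Delta_0)\mu(R_w)
-\mu(R_w,\,h_w\ne h^\star).\label{eq:cert}
\end{align}
Set $\theta=\rho\Delta_0/4$, $B=3\sqrt d/\Delta_0$ and
$n_0=\lceil(B/\theta)^2\ln(16d)\rceil$. Compute an estimate $\hat g$
of $g_w$ with Euclidean error at most
$\min\{\theta,1/(2n_0\sqrt d)\}$. Then $\|\hat g\|\le B$. If
$\ip{\bar w}{\hat g}\ge-\theta$, \emph{accept} $w$. In that case
$\ip{\bar w}{g_w}\ge-\Delta_0\mu(R_w)/2$, so by \eqref{eq:cert} the
conditional error of $h_w$ on $R_w$ is at most $\eps-\Delta_0/2$.
Otherwise update
\[
w\leftarrow w+(\theta/B^2)\,\|w\|\,\hat g.
\]

\emph{Some run accepts.} Run up to $n_0$ steps from each signed
coordinate vector, abandoning a run that reaches $0$. An update
multiplies $\|w\|^2$ by at most $1-\theta^2/B^2$. By \eqref{eq:safe}
it lowers $\ip{w^\circ}w$ by at most $1/(2n_0\sqrt d)$. One starting
vector has $\ip{w^\circ}w\ge1/\sqrt d$. If that run made $n_0$
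updates, it would end with $\ip{w^\circ}w\ge1/(2\sqrt d)$ and
$\|w\|\le1/(4\sqrt d)$, which is impossible.

Classify $R_w$ by an accepted $h_w$ and remove it from $U$. There are
at most $1/\rho$ rounds. With any prediction on the final $U$, the
error is at most $(\eps-\Delta_0/2)+\Delta_0/2$. Records enter only
through polynomially many means of polynomially bounded functions,
each needed to inverse-polynomial accuracy. These can be obtained from
statistical queries or from fresh samples.
\end{proof}

\begin{corollary}[The threshold]
\label{cor:threshold}
Fix a delay model and $\eps<1/2$. If $\eps>\alpha^\star$, then
$\SQ(d,\eps)=\poly(d)$. If $\eps<\alpha^\star$, then
$\SQ(d,\eps)\ge d^{\Omega(\log d/\log\log d)}$. When $\eps$ varies,
$\SQ(d,\eps)\le\poly(d/\eps)$ holds if and only if
$\Delta(\eps)\ge\eps^{O(1)}$ as $\eps\to0$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:ub} gives both positive claims.
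Theorem~\ref{thm:lb}(i) with $\alpha=\min\{\alpha^\star,1/2\}$ gives
the lower bound. Finally, suppose $\SQ(d,\eps)\le(d/\eps)^C$. Apply
Theorem~\ref{thm:lb}(ii) with $d=\lceil\eps^{-1/c}\rceil$ and
$\alpha=C'\eps$, where $C'\ge1/c$ and $cC'^2>2C$. Since
$(d/\eps)^C\le d^{2C}$, we get $1/(2\Delta(C'\eps))\le d^{2C}$ for
small $\eps$.
\end{proof}

\begin{remark}[Mixtures are not the source of hardness]
\label{rem:convex}
In the hard instances, append a coordinate that is uniform on a very
large finite set. Attach an independent random seed to each of its
values, and let the seed select the mixture component. By Hoeffding's
inequality, the queries of the null run keep their means up to an
arbitrarily small error. Theorem~\ref{thm:lb} therefore holds in the
conversion model even when each $x$ has a single rate $\lambda(x)$.
\end{remark}

\subsection{Hardness for All Efficient Learners}
\label{sec:clwe}

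We use the continuous learning with errors problem. Bruna et
al.~\cite{brst} introduced it and gave a quantum reduction to it from
worst-case lattice problems.

\begin{assumption}[Subexponential hardness]
\label{ass:clwe}
Let $v$ be a uniformly random unit vector in $\R^m$. A planted sample
is $(\xi_0,z)$ with $\xi_0\sim\mathcal N(0,I_m)$ and
$z=\sqrt m\ip v{\xi_0}+e\bmod1$, where $e\sim\mathcal N(0,m^{-8})$. In
a null sample, $z$ is uniform and independent of $\xi_0$. Circuits of
size $2^{m^{2/3}}$ cannot distinguish planted from null samples with
constant advantage.
\end{assumption}

\begin{theorem}[Cryptographic lower bound]
\label{thm:clwe}
Let $\cZ$ be finite and $\cF_\pm$ closed. Under
Assumption~\ref{ass:clwe}, no learner running in time $\poly(d)$
reaches a fixed error
$\eps<\min\{\alpha^\star/(2-\alpha^\star),\,1/2\}$.
\end{theorem}

\begin{proof}
By compactness there are $P\in\cF_y$ and $P'\in\cF_{-y}$ with
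$(1-\alpha^\star)P+\alpha^\star P'\in\cF_y$. Fix $p\in(\eps,1/2)$ with
$2p/(1+p)\le\alpha^\star$. Let $b=m^{-3}$ and
$L=\lceil C\sqrt m\rceil$ for a large constant $C$. We may condition
on $|e|\le b$, which fails with probability at most $2e^{-m^2/2}$ per
sample. Let $\mu_0$ be $\mathcal N(0,I_m)$ conditioned on the shell
$|\|\xi\|^2-m|\le2\sqrt m$, which has probability at least $1/2$.

\emph{Dilation.} For $|s-1|\le1/L$, the density of $\xi=\xi_0/s$
relative to $\mathcal N(0,I_m)$ is $s^me^{(1-s^2)\|\xi\|^2/2}$. On the
shell its logarithm is $O(m/L^2+\sqrt m/L)=O(1)$. So for any such $s$,
rejection sampling yields a pair $(\xi,z)$ with $\xi\sim\mu_0$. In the
planted case $z=st+e\bmod1$, where $t=\sqrt m\ip v\xi$.

\emph{Examples.} Choose type~1 or type~2 with odds $(1-p)/(2b)$ to
$p$. For type~1, draw $s$ uniformly from $[1-1/L,1+1/L]$, and keep the
pair if $z$ is within $b$ of $\Z$. For type~2, take $s=1$, and keep
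the pair if $z$ is farther than $6b$ from $\Gamma=\Z/(L^2-1)$. Repeat
until a pair is kept. Attach a record drawn from $P$ for type~1 and
from $P'$ for type~2.

Write $2b\,g_1(t)$ and $g_2(t)$ for the two probabilities of keeping a
planted pair, given $\xi$. Relative to $\mu_0$, the two types then
have densities proportional to $(1-p)g_1$ and $p\,g_2$.

\emph{Planted examples are valid.} Let $I_t$ be the interval with
endpoints $t(1\pm1/L)$, and let
$S=\{t:\operatorname{dist}(I_t,\Z)>2b\}$. On $S$ we have $g_1=0$. Off
$S$ there are two cases. If an endpoint of $I_t$ is within $2b$ of
$\Z$, then $t$ is within $4b$ of $\Gamma$, so $g_2=0$. Otherwise $I_t$
contains an integer, and $g_1=\#(I_t\cap\Z)/|I_t|\ge1/2$. In both
cases type~2 has conditional probability at most
$2p/(1+p)\le\alpha^\star$, so the record law lies in $\cF_y$.

Assign class $-y$ on $S$ and class $y$ off $S$. The set $S$ lies in
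$(-L/2,L/2)$ and has at most one component between consecutive
integers. The monomial lift thus gives a valid instance in dimension
$d=(m+1)^{2L+4}=2^{O(\sqrt m\log m)}$.

\emph{Distinguishing.} If $t\notin S$, then
$\operatorname{dist}(t,\Z)\le|t|/L+2b$. Under $\mathcal N(0,I_m)$, the
variable $t\bmod1$ has density at most $2$, and $|t|\le\sqrt{Cm}$ with
probability at least $1-1/C$. Hence $\mu_0(t\notin S)=O(C^{-1/2})$,
and likewise $\mu_0(g_2<1)=O(bL^2)=o(1)$. So pairs are kept with
inverse-polynomial probability, and the class determines the type up
to an error $O(C^{-1/2})$.

Run the learner with a clock, and use fresh examples to test how well
its output predicts the type. In the planted case, with probability at
least $2/3$, the error is at most $\eps+O(C^{-1/2})$. In the null case
the type is independent of $\xi$, and every predictor has error at
least $p-o(1)$. For large $C$ this distinguishes the two cases in time
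$\poly(d)$, contrary to Assumption~\ref{ass:clwe}. Rounding $\xi$, $P$
and $P'$ to $m^2$ bits keeps the whole sample within negligible total
variation of a valid one, since $\cF_\pm$ are convex.
\end{proof}

\subsection{The Value of Timestamps via Quantization}
\label{sec:quant}

In the conversion model $\Delta_-(\alpha)=\alpha q$. Taking $P=Q$ of
rate $\lambda$ shows that $\Delta_+(\alpha)\le\alpha q$, so
$\Delta=\Delta_+$. The issue is how many negatives can pass for slow
positives.

\begin{theorem}[Threshold for $M$ bins]
\label{thm:bins}
The conversion model with $M$ bins has masking threshold
\[
\alpha_M=\frac1{T_M(e^{\Lambda/2M})^2}\le4e^{-2\sqrt{M\Lambda}},
\]
where $T_M(\cosh s)=\cosh Ms$. In particular,
$\alpha_1=e^{-\Lambda}$.
\end{theorem}

\begin{proof}
For a rate $\lambda'\ge\lambda$ put $u=e^{-\lambda'W/M}$. It ranges
over $[0,u_0]$ with $u_0=e^{-\Lambda/M}$. Bin $j$ has probability
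$u^{j-1}(1-u)$, and $\bot$ has probability $u^M$. The value $u=1$
describes a negative. The means of functions of the record are
therefore exactly the polynomials $p(u)$ of degree at most $M$. By
separation, $\Delta_+(\alpha)>0$ if and only if one of them satisfies
\[
(1-\alpha)\min_{[0,u_0]}p+\alpha\,p(1)>\max_{[0,u_0]}p.
\]
Such a $p$ is not constant, so we may normalize its range on $[0,u_0]$
to $[0,1]$. The condition becomes $\alpha\,p(1)>1$. By Chebyshev's
extremal theorem, $p(1)$ is largest for
\begin{equation}
p(u)=\tfrac12\bigl(1+T_M(2u/u_0-1)\bigr)
=T_M\bigl(\sqrt{u/u_0}\bigr)^2.
\label{eq:cheb}
\end{equation}
This gives the formula. Since
$e^{\Lambda/2M}\ge\cosh\sqrt{\Lambda/M}$, we have
$T_M(e^{\Lambda/2M})\ge\cosh\sqrt{M\Lambda}$, which gives the bound.
\end{proof}

At $\Lambda=1$ the thresholds are as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Bins $M$ & 1 & 2 & 4 & 8 & 16\\
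\midrule
$\alpha_M$ & .368 & .189 & .065 & .013 & .0013\\
\bottomrule
\end{tabular}
\end{center}

With exact timestamps the threshold is zero, and the cost is set by
how fast the curve vanishes.

\begin{theorem}[Exact timestamps]
\label{thm:stamps}
Let $\eps\le1/2$ and $H=\ln^2(1/\eps)/\Lambda$. In the conversion
model with timestamps, $\Delta(\eps)\le e^{-H/4}$. If
$\Lambda\le\ln(1/\eps)$, then $\Delta(\eps)\ge e^{-O(H)}$, and an
explicit learner reaches error $\eps$ in time $\poly(d)\,e^{O(H)}$.
\end{theorem}

\begin{proof}
\emph{The learner.} Take $M=\lceil\ln^2(8/\eps)/4\Lambda\rceil$, so
that $\alpha_M\le\eps/2$. Write \eqref{eq:cheb} as $\sum_jc_ju^j$. The
statistic
\[
f=c_0+\textstyle\sum_{j=1}^Mc_j\one\{D>jW/M\}
\]
is a function of the record and has mean $p(u)$. The coefficients of
$T_M(2u/u_0-1)$ alternate in sign, so
$|f|\le T_M(2/u_0+1)\le6^Me^\Lambda$. The means of $f$ are at most $1$
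on $\cF_+$, and at least $\eps\,p(1)\ge2$ on
$(1-\eps)\cF_++\eps\cF_-$. Hence
$\Delta(\eps)\ge\Delta_0:=1/(2\cdot6^Me^\Lambda)$. When
$\Lambda\le\ln(1/\eps)$, both $M$ and $\Lambda$ are $O(H)$. A
rescaling of $-f$, and the indicator of $\bot$, serve as the two tests
in Lemma~\ref{lem:scores}. Now apply Theorem~\ref{thm:ub}.

\emph{The masking pair.} Let $a=\ln(1/\eps)/\pi$. Let $\Sigma$ be a
sum of independent exponentials with rates
$\lambda_j=\lambda(1+j^2/a^2)$, for $0\le j\le n$. Partial fractions
give
\[
\mathrm{Law}(\Sigma)=\sum_jb_j\,\mathrm{Exp}(\lambda_j),\qquad
b_j=\prod_{i\ne j}\frac{a^2+i^2}{i^2-j^2},
\]
with $\sum_jb_j=1$. The product $\prod_{i\ne j}|i^2-j^2|$ equals
$(n!)^2$ for $j=0$. For $j\ge1$ it equals
$(n-j)!(n+j)!/2\ge(n!)^2/2$. Euler's product for $\sinh$ now yields
\[
\sum_j|b_j|\le\frac{\sinh\pi a}{\pi a}
\sum_{j\in\Z}\frac{a^2}{a^2+j^2}=\cosh\pi a\le\frac1\eps.
\]
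Let $Q$ consist of the positive terms of
$\eps\sum_jb_j\mathrm{Exp}(\lambda_j)$, completed to mass one by a
multiple of $\mathrm{Exp}(\lambda)$. Then
$Q-\eps\,\mathrm{Law}(\Sigma)$ is a nonnegative combination of
admissible exponentials. That is,
\[
Q=(1-\eps)P+\eps\,\mathrm{Law}(\Sigma)
\]
with $P$ and $Q$ admissible. Replacing $\Sigma$ by an infinite delay
changes the record only if $\Sigma\le W$. Thus
$\Delta(\eps)\le\eps\,\Prob(\Sigma\le W)$.

For $x\ge a$, the Chernoff bound with parameter $\lambda(x^2/a^2-1)$
gives
\[
\Prob(\Sigma\le W)\le e^{\Lambda x^2/a^2}
\prod_{j=0}^n\frac{a^2+j^2}{x^2+j^2}.
\]
As $n\to\infty$, the product tends to
$a\sinh(\pi a)/(x\sinh\pi x)\le e^{\pi(a-x)}$. Since
$\eps e^{\pi a}=1$, we obtain
$\Delta(\eps)\le\exp(\Lambda x^2/a^2-\pi x)$. If
$\ln(1/\eps)\ge2\Lambda$, take $x=\pi a^2/2\Lambda$ to get $e^{-H/4}$.
Otherwise $\Delta(\eps)\le\eps\le e^{-H/4}$.
\end{proof}

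\subsection{Structural Phenomena and a Phase Diagram}
\label{sec:phenomena}

\textbf{Label-dependent delay.}
In the model of~\cite{gaikwad}, both labels are reported. Let $Y$ be
$h^\star(X)$ flipped independently with a known probability
$\nu\in(0,1/2)$. Given $(X,Y)$, let $D$ be any mixture of exponentials
with rates at least $\lambda$. The record is $Y$ with the bin of $D$
if $D\le W$, and $\bot$ otherwise. The excess risk of a classifier is
$1-2\nu$ times its error.

\begin{theorem}[Informative delay creates a barrier]
\label{thm:two}
If $D$ is independent of $Y$ given $X$, the indicator suffices to
reach error $\eps$ in time $\poly(d/(\eps q(1-2\nu)))$. If $D$ may
depend on $Y$, the infimum of the excess risks reachable at SQ cost
$\poly(d)$ with $M$ bins is
\[
\min\Bigl\{\frac{\nu\,\alpha_M}{1-\alpha_M},\;\frac12-\nu\Bigr\}.
\]
Yet for fixed $q>\nu/(1-\nu)$, the indicator and $O(d/\eps^2)$ samples
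suffice for every $\eps$.
\end{theorem}

\begin{proof}
In the independent case, score a reported $-y$ as $1-\nu$, a reported
$y$ as $-\nu$, and $\bot$ as $0$. The mean is $0$ on $\cF_y$ and at
least $q(1-2\nu)$ on $\cF_{-y}$. So
$\Delta(\eps)\ge\eps q(1-2\nu)$.

In the dependent case, $(1-\alpha)\cF_y+\alpha\cF_{-y}$ is the family
$\cF_y$ with $\nu$ replaced by $\nu'=\nu+\alpha(1-2\nu)$. These two
compact families meet if and only if the in-window records can be
matched for each reported label separately. By
Theorem~\ref{thm:bins}, populations of masses $m_1\ge m_2$ can be
matched if and only if $1-m_2/m_1\le\alpha_M$. The two conditions are
$(\nu'-\nu)/\nu'\le\alpha_M$ and $(\nu'-\nu)/(1-\nu)\le\alpha_M$. The
first implies the second, because $\nu'\le1-\nu$. Therefore
\[
\alpha^\star=\min\Bigl\{1,\;
\frac{\nu\,\alpha_M}{(1-2\nu)(1-\alpha_M)}\Bigr\}.
\]
Apply Corollary~\ref{cor:threshold}, noting that random guessing has
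error $1/2$. For $M=1$ and $q>\nu/(1-\nu)$ we have $\alpha^\star<1$.
Then $\Delta(1)>0$, and Proposition~\ref{prop:samples} applies.
\end{proof}

\textbf{Diversity across labelers.}
An experiment in~\cite{gaikwad} finds no benefit, at a matched budget,
from mixing labelers that differ only in speed. The rates there are
known and do not depend on the input. Unknown rates change the answer.
In the conversion model, let labeler $j\in\{1,\dots,K\}$ have delay
$(K/j)D$, and log only the labeler and the indicator.

\begin{theorem}[Slower labelers help]
\label{thm:div}
Sending every example to the same labeler gives a masking threshold of
at least $e^{-\Lambda}$. Sending each example to one uniformly random
labeler gives the threshold $\alpha_K\le4e^{-2\sqrt{K\Lambda}}$, and
$\alpha_K<e^{-\Lambda}$ for all $K\ge2$.
\end{theorem}

\begin{proof}
Labeler $j$ alone has threshold $e^{-\Lambda j/K}$. At rate $\lambda'$
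it is censored with probability $u^j$, where $u=e^{-\lambda'W/K}$.
Under random assignment, the means of functions of the record are thus
all polynomials in $u$ of degree at most $K$. The proof of
Theorem~\ref{thm:bins} applies unchanged. Finally, $T_K(x)>x^K$ for
$x>1$ and $K\ge2$.
\end{proof}

\textbf{Phase diagram.}
The last result collects how long a learner has to wait.

\begin{theorem}[Phase regimes]
\label{thm:phase}
In the conversion model, fix $\eps<1/2$.
(i) Polynomially many samples suffice once $\Lambda\ge d^{-O(1)}$.
(ii) With timestamps, the SQ cost is polynomial if and only if
$\Lambda=\Omega(1/\log d)$.
(iii) With the indicator and fixed $\Lambda$, it is polynomial if
$\Lambda>\ln(1/\eps)$ and superpolynomial if $\Lambda<\ln(1/\eps)$.

Now fix $\Lambda$ instead, and let $\eps=d^{-c}$ with $c$ from
Theorem~\ref{thm:lb}(ii).
(iv) The SQ cost is $2^{d^{\Omega(1)}}$ with any fixed number of bins,
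and $d^{\Theta(\log d)}$ with timestamps.
\end{theorem}

\begin{proof}
Case (i) is Proposition~\ref{prop:samples}. For (ii), use
Theorem~\ref{thm:stamps}, shortening the window if necessary, and
Theorem~\ref{thm:lb}(i) with $\alpha=1/2$. Case (iii) is
Corollary~\ref{cor:threshold} with $\alpha^\star=e^{-\Lambda}$. For
(iv), apply Theorem~\ref{thm:lb}(ii) with
$\alpha=\min\{\alpha_M,1/2\}$ for bins and with $\alpha=\sqrt\eps$ for
timestamps. Theorem~\ref{thm:stamps} bounds $\Delta(\sqrt\eps)$ and
supplies the matching learner.
\end{proof}

\section{Discussion and Open Questions}
\label{sec:discussion}

A learner with unlimited time only has to tell the two classes apart.
An efficient learner of halfspaces has to notice a small minority of
one class inside the other. The masking curve measures both tasks. In
the conversion model, arrival times add little to the first and are
decisive for the second. The value of delay sought in~\cite{gaikwad}
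can therefore be very large while barely affecting the sample
complexity. We have not addressed that paper's conjecture on sample
complexity under unbalanced priors.

Several questions remain. First, the threshold is exact for
statistical queries, whereas Theorem~\ref{thm:clwe} loses a factor of
up to two. Can a standard assumption give the exact value? Second, the
polynomial in Theorem~\ref{thm:ub} is large, and the scores oscillate
strongly when $M$ is large. We have run no experiments, and a
practical version would need to control their variance. Third, our
labels come from a halfspace, up to noise that can be absorbed into
the record. What is the corresponding threshold for excess risk under
a logistic link? Finally, Theorem~\ref{thm:bins} uses equal bins, and
we do not know the best placement of $M$ bin edges.

\end{document}
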